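# Shuffling Gradient Methods in Arbitrary Order: Minimax Rates and the UMD Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*— A shuffling method reads the $n$ components of a finite sum once per epoch, in an order that it may not control. This paper studies the best guarantee that holds for every order, counting only first-order evaluations. Let the components be convex and $G$-Lipschitz in the norm of $\ell_p(X)$, where $X$ is a Banach space and $1<p<\infty$, and let a minimizer have norm at most $R$. Let $\beta_p(X)$ be the unconditionality constant of martingale differences (UMD constant) of $X$. If it is finite and $n$ grows at a sufficient polynomial rate in the number $T$ of epochs, the dimension-free minimax error is $(1+o(1))\beta_p(X)GR/(2T)$. If it is infinite, no method has a dimension-free $\mathcal O(1/T)$ rate. For smooth convex components and polynomially large $n$, the proposed method with variance reduction converges at the rate $\mathcal O(1/T^2)$ in every UMD norm. In high-dimensional $\ell_p$ with $p>2$, no deterministic full-gradient method attains this rate.**

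## I. Introduction

Large finite sums are usually minimized by sweeping through the data and updating the variable after each sample. The order of a sweep is often dictated by storage or communication, so guarantees that hold for all permutations are of particular interest. For smooth convex components, plain shuffling gradient descent converges at the rate $\mathcal O(1/T^{2/3})$ [2], and momentum improves this to $\mathcal O(1/T)$ [3]. Jiang, Zeng, Xie and Sun [1] added variance reduction [4], [5] and obtained an $\mathcal O(1/T)$ bound that depends on neither the gradient variance nor the order. For Lipschitz components, the best earlier rate we know of for arbitrary orders is $\mathcal O(1/\sqrt T)$ [6], [7]. None of these bounds improves on what one full gradient per epoch already gives.

Less is known about the limits of shuffling. The lower bounds collected in the survey [8] concern particular algorithms. In Euclidean space, Woodworth and Srebro [9], building on [10], proved that deterministic methods cannot beat $1/T^2$ for smooth components or $1/T$ for Lipschitz components, and they attained the latter rate with a proximal oracle. In other norms, full-gradient rates deteriorate. In $\ell_p$ with $p>2$ they are $T^{-1/p}$ for Lipschitz functions [11] and $T^{-1-2/p}$ for smooth functions [12].

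The geometric property usually associated with first-order methods is uniform convexity [13]. Sherman [14] showed that a joint primal-dual regularizer can bypass it in bilinear problems over $\ell_\infty$. A different property, unconditionality of martingale differences, is central to harmonic analysis [16], [17]. Foster, Rakhlin and Sridharan [15] related it to adaptive regret bounds and used Burkholder's functions as potentials for online learning. We borrow this last idea.

This paper shows that the UMD constant measures the cost of an arbitrary order. The contributions are as follows.

- We design a shuffling method with one subgradient per visit. For convex Lipschitz components and any permutations, its error is at most $\beta GR/(2T)$ plus a term of the size of the mirror descent error after $nT$ steps. Here $\beta$ is the UMD constant of the norm.
- We prove that in $\ell_p(X)$ the first term is asymptotically optimal, including the factor $1/2$. Hence a dimension-free $\mathcal O(1/T)$ rate is attainable there for large $n$ if and only if $X$ is a UMD space.
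- For smooth convex components and large $n$, we obtain the rate $\mathcal O(1/T^2)$ in every UMD norm. In $\ell_p$ we determine the minimax error for all $n\ge2$ and $T$, up to factors depending on $p$, with $p\ge 2$ in the smooth case.

These results concern oracle complexity. The method stores $\mathcal O(n)$ vectors, uses the problem constants, and takes implicit steps that require no further access to the components.

Section II describes the problem and the method. Section III proves the upper and lower bounds. Section IV works out an example, and Section V concludes.

*Mathematical notations:* All spaces are real and nonzero. We write $[n]=\{0,\dots,n-1\}$, $\|\cdot\|_*$ for the dual norm and $p'=p/(p-1)$. The space $\ell_p(X)$ consists of sequences in $X$ with finite norm $(\sum_i\|x_i\|^p)^{1/p}$. For a nonsmooth convex function, $\nabla h(x)$ is the subgradient returned by the oracle. A convex function $h$ is $L$-smooth if $h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.

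## II. Problem Description and Algorithm Design

Let $E$ be a finite-dimensional normed space, and consider

$$\min_{x\in E}f(x),\qquad f(x)=\frac1n\sum_{j\in[n]}f_j(x).\tag{1}$$

Each $f_j:E\to\mathbb R$ is convex, and $f$ has a minimizer $x_*$ in the ball $B=\{x:\|x\|\le R\}$. Put $\Delta(x)=f(x)-f(x_*)$.

In epoch $k$ the components arrive in the order of a permutation $\pi_k$ of $[n]$. When $j$ arrives, a *shuffling method* sees $j$, chooses a point, and receives the value and a subgradient of $f_j$ there. After $T$ epochs it returns a point. Its memory and computation are unrestricted.

*Definition 2.1:* Let $\theta_1,\theta_2,\dots$ be independent uniform signs. A *dyadic difference sequence* in a Banach space $X$ is a finite sequence $\xi_i=\theta_i\,\chi_i(\theta_1,\dots,\theta_{i-1})$ with $X$-valued functions $\chi_i$. For $1<p<\infty$, the *UMD constant* $\beta_p(X)\in[1,\infty]$ is the least $\beta$ such that

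$$\mathbb E\Big\|\sum_i\varepsilon_i\xi_i\Big\|^p\le\beta^p\,\mathbb E\Big\|\sum_i\xi_i\Big\|^p$$

for all such sequences and all fixed signs $\varepsilon_i$. The space $X$ is *UMD* if this constant is finite.

General martingales give the same constant, and finiteness does not depend on $p$ [17, Ch. 4]. Summing over coordinates gives $\beta_p(\ell_p(X))=\beta_p(X)$. Burkholder [16] proved that $\beta_p(\mathbb R)=\max\{p-1,1/(p-1)\}$.

The method uses two auxiliary functions that do not depend on the components.

*Definition 2.2:* For $\beta\ge1$, a *$(p,\beta)$-Burkholder function* is a continuous $U:E\times E\to\mathbb R$ such that $U(0,0)=0$, $U(-z,-s)=U(z,s)$,

$$U(z,s)\ge\|s\|^p-\beta^p\|z\|^p,\tag{2}$$

and both maps $h\mapsto U(z+h,s\pm h)$ are concave for all $z,s$. Their sets of supergradients at $h=0$ are denoted by $\partial_\pm U(z,s)$.

*Definition 2.3:* For $q\ge2$, a *$(q,\kappa)$-mirror map* is a differentiable convex $\psi:E\to\mathbb R$ whose divergence $D(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$ satisfies

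$$D(x,y)\ge\|x-y\|^q/q,\qquad D(x,0)\le(\kappa R)^q/q\qquad(x,y\in B).$$

Following [1], [5], we allow linear corrections $a_j\in E^*$ with $\sum_ja_j=0$. The functions $\tilde f_j=f_j+\langle a_j,\cdot\rangle$ still average to $f$.

---

**Algorithm 1** Shuffling gradient method with momentum and Burkholder corrections

**Input:** number of epochs $K$, anchor $x_0$, weight $A_0\ge0$, corrections $a_j$, parameters $\lambda,\gamma>0$.

**Initialization:** $A_k=A_0+k$ and $z=w_0=0$. For all $j$, set $y_{j,0}=x_0$, $s_{j,0}=0$ and $P_{j,0}=0$.

**For** $k=1,\dots,K$:

1. **For** each $j$, in the order of an arbitrary permutation $\pi_k$:
   - Evaluate $g_{j,k}=\nabla\tilde f_j\big((A_{k-1}y_{j,k-1}+z)/A_k\big)$.
   - Find $z_{j,k}\in B$ and $Q_{j,k}\in\partial_-U(z_{j,k},\,s_{j,k-1}+z_{j,k}-w_{k-1})$ such that, for all $u\in B$,
   $$\Big\langle g_{j,k}+\lambda(P_{j,k-1}-Q_{j,k})+\frac{\nabla\psi(z_{j,k})-\nabla\psi(z)}{\gamma},\ z_{j,k}-u\Big\rangle\le0.\tag{3}$$
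   - Set $y_{j,k}=(A_{k-1}y_{j,k-1}+z_{j,k})/A_k$ and $z=z_{j,k}$.
2. Writing $s_{j,k}=s_{j,k-1}+2z_{j,k}-w_{k-1}-w_k$, find $w_k\in B$ and $P_{j,k}\in\partial_+U(w_k,s_{j,k})$ such that, for all $u\in B$,
   $$\sum_{j\in[n]}\langle Q_{j,k}-P_{j,k},\ w_k-u\rangle\le0.\tag{4}$$
   In the last epoch, use $P_{j,K}=0$ instead.
3. Set $x_k=\big(A_{k-1}x_{k-1}+\tfrac12(w_{k-1}+w_k)\big)/A_k$.

**Output:** $x_K$.

---

*Remark 2.1:* The inner loop makes progress on each $f_j$ at its own point $y_{j,K}$, and the difficulty is to keep these points together. The updates give

$$2A_K(y_{j,K}-x_K)=s_{j,K}=\sum_{k=1}^K\big[(z_{j,k}-w_{k-1})-(w_k-z_{j,k})\big].\tag{5}$$

This is the alternating sum of the increments of the path $w_0,z_{j,1},w_1,\dots,w_K$. If the path were a martingale, the $L_p$ norm of the sum would be at most $\beta_p(E)R$ for every $K$. The corrections $P$ and $Q$ turn this observation into a bound for deterministic paths.

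*Remark 2.2:* In Euclidean space one can take $U(z,s)=\|s\|^2-\|z\|^2$. The corrections then have the form of Peaceman–Rachford splitting [18], with a linearized step in place of each proximal evaluation. The momentum in $y_{j,k}$ is of the type used in [19].

## III. Theoretical Analysis

We consider two classes of convex components.

*Assumption 3.1:* Each $f_j$ is $G$-Lipschitz on $E$.

*Assumption 3.2:* Each $f_j$ is $L$-smooth on $E$.

We first check that the method is well defined. Part (i) below is Burkholder's construction (see [17, Ch. 4]), included for completeness.

*Lemma 3.1:*

(i) The space $E$ has a $(p,\beta)$-Burkholder function for every finite $\beta\ge\beta_p(E)$.

(ii) Problems (3) and (4) have solutions.

(iii) If $Z$ is UMD, there are $q,\kappa$ such that every finite-dimensional subspace of $Z$ has a $(q,\kappa)$-mirror map. For $Z=\ell_p$ one can take $q=\max\{p,2\}$.

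*Proof:* (i) Define

$$U(z,s)=\sup\ \mathbb E\Big[\Big\|s+\sum_i\varepsilon_i\xi_i\Big\|^p-\beta^p\Big\|z+\sum_i\xi_i\Big\|^p\Big],$$

where the supremum is over all dyadic difference sequences and fixed signs. Evenness, (2) and $U(0,0)=0$ are immediate.

Two sequences can be joined as follows. Start with $\theta_1h$, with sign $\sigma$. Then run the first sequence multiplied by $\mathbf 1_{\theta_1=1}$, followed by the second multiplied by $\mathbf 1_{\theta_1=-1}$, using fresh random signs. This shows that

$$U(z,s)\ge\tfrac12U(z+h,s+\sigma h)+\tfrac12U(z-h,s-\sigma h),\qquad\sigma=\pm1.$$

Since $U>-\infty$, finiteness passes from $(0,0)$ to $(h,h)$, and then to every point $(h+h',h-h')$. A midpoint concave function that is locally bounded below is concave. So $U$ is finite and separately concave in $z+s$ and $z-s$. It is therefore continuous [20, Thm. 10.7].

(ii) By continuity and concavity, the maps $\partial_\pm U$ are locally bounded and have closed graphs and nonempty compact convex values. Each of (3) and (4) thus asks for $v\in B$ and $\varphi\in\Phi(v)$ with $v\in\arg\min_B\langle\varphi,\cdot\rangle$, where $\Phi$ has these same properties. Apply Kakutani's theorem to $(v,\varphi)\mapsto\arg\min_B\langle\varphi,\cdot\rangle\times\Phi(v)$ on the product of $B$ and a large dual ball.

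(iii) UMD spaces are superreflexive [17, Ch. 4]. By Pisier's theorem [21], there are $q\ge2$, $c>0$ and an equivalent norm $|\cdot|$ on $Z$ such that $\psi=|\cdot|^q$ satisfies

$$\psi(x)+\psi(y)-2\psi\big(\tfrac{x+y}2\big)\ge c\|x-y\|^q.$$

On a finite-dimensional subspace, convolve $\psi$ with a smooth even probability density supported in $B$. The inequality persists, and by convexity its left side is at most $D(x,y)$. Also $\nabla\psi(0)=0$, so $D(x,0)\le\sup_{\|u\|\le2R}|u|^q$ on $B$. Dividing $\psi$ by $cq$ gives the claim.

For $\ell_p$, the standard choices are $2^{p-2}\|x\|_p^p/p$ if $p\ge2$ and $\|x\|_p^2/(2(p-1))$ if $p\le2$. ∎

For the upper bounds, fix a $(p,\beta)$-Burkholder function and a $(q,\kappa)$-mirror map on $E$, and put

$$\rho=\beta R,\qquad\zeta=\kappa R\,(nK)^{-1/q}.$$

At the visit to $j$ in epoch $k$, let $\hat y_{j,k}$ be the query point, and let $t_{j,k}=\|z_{j,k}-z\|$ with $z$ as in (3). Then $\|y_{j,k}-\hat y_{j,k}\|=t_{j,k}/A_k$. Define the linearization error

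$$e_{j,k}=A_k\big[\tilde f_j(y_{j,k})-\tilde f_j(\hat y_{j,k})-\langle g_{j,k},y_{j,k}-\hat y_{j,k}\rangle\big].$$

*Lemma 3.2:* For any permutations and any $v_j\in\partial\tilde f_j(x_K)$,

$$\begin{aligned}A_K\Delta(x_K)-A_0\Delta(x_0)\le{}&\frac1n\sum_j\Big[\tfrac12\|v_j\|_*\|s_{j,K}\|-\lambda\big(\|s_{j,K}\|^p-\rho^p\big)\Big]\\&+\frac1n\sum_{j,k}\Big[e_{j,k}-\frac{t_{j,k}^q-\zeta^q}{q\gamma}\Big].\end{aligned}\tag{6}$$

*Proof:* The function $h\mapsto U(h,h)$ is even and concave, so $P_{j,0}=0\in\partial_+U(w_0,s_{j,0})$. Two supergradient inequalities give, for each $k$,

$$U(w_k,s_{j,k})-U(w_{k-1},s_{j,k-1})\le\langle P_{j,k-1},z_{j,k}-w_{k-1}\rangle+\langle Q_{j,k},w_k-z_{j,k}\rangle.$$

Sum over $k$ and regroup, using $P_{j,0}=P_{j,K}=0$. By (2) and $w_K\in B$,

$$\|s_{j,K}\|^p-\rho^p\le\sum_k\langle P_{j,k-1}-Q_{j,k},z_{j,k}-x_*\rangle+\sum_k\langle Q_{j,k}-P_{j,k},w_k-x_*\rangle.\tag{7}$$

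After summation over $j$, the last sum is nonpositive by (4).

Next, (3) with $u=x_*$ and the three-point identity give

$$\langle g_{j,k}+\lambda(P_{j,k-1}-Q_{j,k}),z_{j,k}-x_*\rangle\le\frac{D(x_*,z)-D(x_*,z_{j,k})-D(z_{j,k},z)}\gamma.$$

The first two divergences telescope along the $nK$ visits, whatever their order. Moreover $D(x_*,0)\le nK\zeta^q/q$. Combining this with (7) yields

$$\sum_{j,k}\langle g_{j,k},z_{j,k}-x_*\rangle\le-\lambda\sum_j\big(\|s_{j,K}\|^p-\rho^p\big)-\sum_{j,k}\frac{t_{j,k}^q-\zeta^q}{q\gamma}.\tag{8}$$

We have $A_ky_{j,k}=A_{k-1}y_{j,k-1}+z_{j,k}$, and the linearization of $\tilde f_j$ at $\hat y_{j,k}$ lies below $\tilde f_j$ at $y_{j,k-1}$ and at $x_*$. Therefore

$$A_k\tilde f_j(y_{j,k})\le A_{k-1}\tilde f_j(y_{j,k-1})+\tilde f_j(x_*)+\langle g_{j,k},z_{j,k}-x_*\rangle+e_{j,k}.\tag{9}$$

Finally, convexity and (5) give

$$A_K\tilde f_j(x_K)\le A_K\tilde f_j(y_{j,K})+\tfrac12\|v_j\|_*\|s_{j,K}\|.$$

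Add (9) for $k=1,\dots,K$ to this inequality, average over $j$, and apply (8). ∎

*Theorem 3.1:* Suppose Assumption 3.1 holds. Run Algorithm 1 with $K=T$, $x_0=0$, $A_0=0$, $a_j=0$, $\lambda=G/(2p\rho^{p-1})$ and $\gamma=\zeta^{q-1}/(2G)$. Then, for any permutations,

$$\Delta(x_T)\le GR\Big(\frac{\beta}{2T}+\frac{2\kappa}{(nT)^{1/q}}\Big).\tag{10}$$

*Proof:* Since $\|v_j\|_*\le G$ and $s^p-\rho^p\ge p\rho^{p-1}(s-\rho)$ for $s\ge0$, each bracket in the first sum of (6) is at most $G\rho/2$. Since $e_{j,k}\le2Gt_{j,k}$ and $t^q-\zeta^q\ge q\zeta^{q-1}(t-\zeta)$, each bracket in the second sum is at most $2G\zeta$. Hence $T\Delta(x_T)\le G\rho/2+2TG\zeta$. ∎

For smooth components, variance reduction makes the vectors $v_j$ shrink with the optimality gap. Run Algorithm 1 in stages with $K=2,4,8,\dots$. The anchor $x_0$ of a stage is the previous output, and the first anchor is $0$. One extra epoch per stage computes

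$$a_j=\nabla f(x_0)-\nabla f_j(x_0).$$

The remaining parameters are

$$A_0=\frac K{16},\qquad\lambda=\frac{20L}{pK\rho^{p-2}},\qquad\gamma=\frac{K\zeta^{q-2}}{16L}.$$

*Theorem 3.2:* Suppose Assumption 3.2 holds and $p\ge2$. Let $\hat x$ be the output of the last stage completed within $T$ epochs, or $0$ if there is none. Then, for any permutations,

$$\Delta(\hat x)\le720\,LR^2\Big(\frac{\beta^2}{T^2}+\frac{\kappa^2}{T\,(nT)^{2/q}}\Big).\tag{11}$$

*Proof:* Consider one stage. Since $s^p-\rho^p\ge\frac p2\rho^{p-2}(s^2-\rho^2)$, each bracket in the first sum of (6) is at most

$$\max_{s\ge0}\Big[\tfrac12\|v_j\|_*s-\frac{10L}K(s^2-\rho^2)\Big]=\frac{K\|v_j\|_*^2}{160L}+\frac{10L\rho^2}K.$$

Likewise, $e_{j,k}\le Lt_{j,k}^2/(2A_k)\le8Lt_{j,k}^2/K$ and $t^q-\zeta^q\ge\frac q2\zeta^{q-2}(t^2-\zeta^2)$. So each bracket in the second sum is at most $8L\zeta^2/K$.

In any norm, a convex $L$-smooth function $h$ satisfies

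$$\|\nabla h(x)-\nabla h(y)\|_*^2\le2L\big[h(x)-h(y)-\langle\nabla h(y),x-y\rangle\big].$$

Thus both $\frac1n\sum_j\|\nabla f_j(x)-\nabla f_j(x_*)\|_*^2$ and $\|\nabla f(x)\|_*^2$ are at most $2L\Delta(x)$. Since $v_j=\nabla f_j(x_K)-\nabla f_j(x_0)+\nabla f(x_0)$,

$$\frac1n\sum_j\|v_j\|_*^2\le2L\Big(\sqrt{\Delta(x_K)}+2\sqrt{\Delta(x_0)}\Big)^2\le10L\big(\Delta(x_K)+\Delta(x_0)\big).$$

Substituting into (6), with $A_K=17K/16$, gives

$$\Delta(x_K)\le\tfrac18\Delta(x_0)+\Gamma(K),\qquad\Gamma(K)=LR^2\Big(\frac{10\beta^2}{K^2}+\frac{8\kappa^2}{K(nK)^{2/q}}\Big).$$

We have $\Gamma(K/2)\le4\Gamma(K)$ and $\Delta(0)\le LR^2/2\le2\Gamma(1)$. By induction, the gap after $i$ stages is at most $2\Gamma(2^i)$.

The first $i+1$ stages take fewer than $6\cdot2^i$ epochs. If exactly $i$ stages are completed, then $2^i>T/6$, and so $\Delta(\hat x)\le72\Gamma(T)$. ∎

We now turn to the converse. The next lemma converts a martingale with a large transform into two convex sets whose intersection is hard to find. Revealing one new direction per alternation is the approach of [9], [10]. Here the directions come from a dual martingale, and a random delay spreads its variation evenly over time. The oracle returns the subgradient of least Euclidean norm in a fixed basis.

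*Lemma 3.3:* Let $0<b<\beta_p(X)$. There is an integer $r\ge1$ such that, for all $M,N\ge1$, some finite-dimensional subspace $E$ of $\ell_p(X)$ has the following property.

Consider a possibly randomized method that makes at most $N$ queries in blocks $l=0,\dots,M-1$ and returns $\hat x$. In block $l$ it receives values and subgradients of $\operatorname{dist}(\cdot,C_{l\bmod2})$. Then there are closed convex subsets $C_0,C_1$ of the unit ball of $E$, with a common point, such that

$$\mathbb E\big[\operatorname{dist}(\hat x,C_0)+\operatorname{dist}(\hat x,C_1)\big]\ge\frac b{M+r-1}.\tag{12}$$

*Proof:* *Step 1: the martingales.* Choose a dyadic difference sequence and signs that violate the inequality of Definition 2.1 with $\beta=b$. After inserting zero differences, the signs are $\varepsilon_i=(-1)^i$ for $i=1,\dots,r$. The values of the sequence span a finite-dimensional space $F\subset X$. Put $\xi=\sum_i\xi_i$. By duality and rescaling, there is an $F^*$-valued function $\eta$ of $\theta_1,\dots,\theta_r$ with

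$$\mathbb E\|\xi\|^p<1,\qquad\mathbb E\|\eta\|_*^{p'}<1,\qquad b'=\sum_{i=1}^r(-1)^i\,\mathbb E\langle\eta,\xi_i\rangle>b.$$

Let $\eta_i=\mathbb E[\eta\mid\theta_1,\dots,\theta_i]$, with $\eta_i=\mathbb E\eta$ for $i\le0$ and $\eta_i=\eta$ for $i\ge r$. Orthogonality of martingale differences gives $\mathbb E\langle\eta_i-\eta_{i-1},\xi\rangle=\mathbb E\langle\eta,\xi_i\rangle$ for $1\le i\le r$.

*Step 2: the sets.* Let $E=F^m$, with norm $(\frac1m\sum_\omega\|x^\omega\|^p)^{1/p}$ and pairing $\frac1m\sum_\omega\langle\varphi^\omega,x^\omega\rangle$. This space is isometric to a subspace of $\ell_p(X)$.

For each coordinate $\omega\in[m]$, draw an independent copy of the signs and an independent delay $\tau_\omega$, uniform on $\{1-r,\dots,M-1\}$. Define $x_*\in E$ and $\varphi_0,\dots,\varphi_M\in E^*$ by

$$x_*^\omega=(-1)^{\tau_\omega}\xi^\omega,\qquad\varphi_l^\omega=\eta^\omega_{l-\tau_\omega}.$$

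Let $\mu_l=\mathbb E\langle\varphi_l,x_*\rangle$. For $1\le l\le M$ and $1\le i\le r$, the delay $l-i$ has probability $1/(M+r-1)$. Hence

$$\mu_l-\mu_{l-1}=(-1)^lc,\qquad c=\frac{b'}{M+r-1}.\tag{13}$$

In particular, $\mu_l$ depends only on the parity of $l$. Choose $\delta>0$ so that $c'=c-(2M+2)\delta$ exceeds $b/(M+r-1)$. For $0\le l\le M$ and $\sigma\in\{0,1\}$, define

$$h_l(x)=(-1)^l\big(\mu_l-\langle\varphi_l,x\rangle\big)-(l+1)\delta,$$

$$C_\sigma=\{x:\|x\|\le1,\ h_l(x)\le0\text{ for all }l\equiv\sigma\ (\mathrm{mod}\ 2)\}.$$

Let $\mathcal G_1$ be the event that $\|x_*\|\le1$, $\|\varphi_M\|_*\le1$, and $|\langle\varphi_l,x_*\rangle-\mu_l|\le\delta$ for all $l$. By the law of large numbers, $\mathbb P(\mathcal G_1)\to1$ as $m\to\infty$. On this event $x_*\in C_0\cap C_1$.

*Step 3: later constraints stay hidden.* Fix the internal randomness of the method. Let $C^{(l)}$ be defined like $C_{l\bmod2}$, but only with the constraints of index at most $l$. If this set is empty, replace it by the unit ball.

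Simulate the method, answering in block $l$ with $\operatorname{dist}(\cdot,C^{(l)})$. Count the output as one more query of block $M-1$. To each query $x$ of block $l$, assign a nearest point $y\in C^{(l)}$ by a fixed rule.

The point $y$ is determined by the delays and the signs $\theta_i^\omega$ with $i\le l-\tau_\omega$. Given these variables, for $l'>l$ the coordinates of $\varphi_{l'}-\varphi_l$ are independent and centered. Their norms are at most $2H$, where $H=\max\|\eta\|_*$. Since $\|y\|\le1$, we have $\max_\omega\|y^\omega\|\le m^{1/p}$ and $\sum_\omega\|y^\omega\|\le m$. Therefore

$$\mathbb E\langle\varphi_{l'}-\varphi_l,y\rangle^2\le\frac{4H^2}{m^2}\,\mathbb E\sum_\omega\|y^\omega\|^2\le4H^2m^{1/p-1}.$$

Let $\mathcal G_2$ be the event that all these pairings, at most $(N+1)M$ in number, have absolute value at most $\delta$. By Chebyshev's inequality, $\mathbb P(\mathcal G_2)\to1$ uniformly over methods.

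Suppose $\mathcal G_1\cap\mathcal G_2$ holds. If $l'>l$ has the parity of $l$, then

$$h_{l'}(y)\le h_l(y)+\delta-2\delta<0.$$

So $y$ belongs to $C_{l\bmod2}\subset C^{(l)}$, and the two sets coincide near $y$. Their distances from $x$ are equal. For a closed convex set $C$ with nearest point $y$, the subdifferential of $\operatorname{dist}(\cdot,C)$ at $x$ is the intersection of $\partial\|\cdot\|(x-y)$ with the normal cone of $C$ at $y$. The subdifferentials are therefore equal as well. By induction over the queries, the simulation is the true run.

*Step 4: the output.* Let $y$ be the point assigned to $\hat x$. On $\mathcal G_1\cap\mathcal G_2$, (13) gives

$$h_M(y)+h_{M-1}(y)\ge c-\delta-(2M+1)\delta=c'.$$

Since $h_{M-1}(y)\le0$ and $h_M$ is $1$-Lipschitz, $\operatorname{dist}(y,C_{M\bmod2})\ge c'$. Also $\|\hat x-y\|=\operatorname{dist}(\hat x,C_{(M-1)\bmod2})$. By the triangle inequality, the two distances in (12) add up to at least $c'$.

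Choose $m$ so large that $c'\,\mathbb P(\mathcal G_1\cap\mathcal G_2)\ge b/(M+r-1)$ for every method. Averaging over the internal randomness shows that some realization in $\mathcal G_1$ satisfies (12). ∎

*Theorem 3.3:* Let $0<b<\beta_p(X)$, and let $r$ be as in Lemma 3.3. Let $n\ge2$, $T\ge1$ and $\nu_n=\lfloor n/2\rfloor/n$. Suppose the order is $0,\dots,n-1$ in odd epochs and its reverse in even epochs. There is a finite-dimensional subspace of $\ell_p(X)$ on which every shuffling method, even a randomized one, has an instance satisfying Assumption 3.1 with

$$\mathbb E\Delta(\hat x)\ge\frac{\nu_n\,b\,GR}{T+r}.\tag{14}$$

If $\frac12\|\cdot\|^2$ is $S$-smooth on $\ell_p(X)$, there is also an instance satisfying Assumption 3.2 with

$$\mathbb E\Delta(\hat x)\ge\frac{\nu_n\,b^2LR^2}{4S(T+r)^2}.\tag{15}$$

For a fixed cyclic order, both bounds hold with $2T$ in place of $T$.

*Proof:* By scaling, take $G=L=R=1$. Let $f_j=\operatorname{dist}(\cdot,C_0)$ for $j<\lfloor n/2\rfloor$ and $f_j=\operatorname{dist}(\cdot,C_1)$ otherwise. A common point of the two sets minimizes $f$, with value zero. The visits form $M=T+1$ alternating blocks, or $M=2T$ blocks for the fixed order. Thus (12) gives (14).

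For (15), use the components $\operatorname{dist}(\cdot,C_\sigma)^2/(2S)$, whose values and gradients can be computed from the previous oracle. These functions are convex. Each lies below $\|\cdot-y\|^2/(2S)$ and touches it at $x$ when $y$ is a nearest point to $x$, so each is $1$-smooth. Now apply (12), the inequality $u^2+v^2\ge(u+v)^2/2$ and Jensen's inequality. ∎

We can now state the main result. For a Banach space $Z$, define the dimension-free minimax error

$$\mathcal E_Z(n,T)=\sup_{E\subset Z,\ \dim E<\infty}\ \ \inf_{\text{methods}}\ \ \sup_{\text{instances, permutations}}\Delta(\hat x).$$

The infimum is over deterministic shuffling methods on $E$, and the instances satisfy Assumption 3.1 with $G=R=1$. Define $\mathcal E_Z^{\rm sm}$ in the same way under Assumption 3.2 with $L=R=1$.

*Theorem 3.4:* Let $1<p<\infty$ and $Z=\ell_p(X)$. When $X$ is UMD, let $q$ be given by Lemma 3.1(iii) for $Z$.

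(i) If $X$ is UMD and $n=n(T)$ satisfies $n/T^{q-1}\to\infty$, then

$$\lim_{T\to\infty}T\,\mathcal E_Z(n,T)=\frac{\beta_p(X)}2.\tag{16}$$

For $Z=\ell_p$, one can take $q=\max\{p,2\}$, and the limit is $\frac12\max\{p-1,\frac1{p-1}\}$.

(ii) If $X$ is not UMD, then $T\inf_{n\ge2}\mathcal E_Z(n,T)\to\infty$. This remains true for a fixed cyclic order.

(iii) Suppose $p\ge2$ and $\frac12\|\cdot\|^2$ is $S$-smooth on $Z$ for some $S$. Then $\inf_{n\ge2}\mathcal E^{\rm sm}_Z(n,T)=\mathcal O(1/T^2)$ if and only if $X$ is UMD. In that case the rate holds for all $n\ge T^{q/2-1}$.

*Proof:* Every subspace $E$ of $Z$ has $\beta_p(E)\le\beta_p(X)$. In case (i), Lemma 3.1 and Theorems 3.1 and 3.3 give, for every $0<b<\beta_p(X)$,

$$\frac{\nu_nbT}{T+r}\le T\,\mathcal E_Z(n,T)\le\frac{\beta_p(X)}2+2\kappa\Big(\frac{T^{q-1}}n\Big)^{1/q}.$$

Here $r$ does not depend on $n$ or $T$, and $\nu_n\to1/2$. Let $T\to\infty$ and then $b\uparrow\beta_p(X)$.

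In case (ii), the lower bound holds for every $b>0$, and $\nu_n\ge1/3$. Part (iii) follows in the same way from (11) and (15). ∎

*Remark 3.1:* With independent sampling, stochastic mirror descent has expected error $\mathcal O(\kappa GR(nT)^{-1/q})$ whenever a mirror map exists [11], [13]. This error vanishes as $n\to\infty$, so (16) measures the cost of the order alone. Superreflexive spaces without the UMD property exist [22]. For such $X$, independent sampling attains $\mathcal O(1/T)$ in $\ell_p(X)$ for polynomially large $n$, but no method does so in cyclic order.

It remains to show that the second terms of (10) and (11) are necessary in $\ell_p$. For this we apply the construction of [11], [12] to each component separately. Recall that $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth for $p\ge2$.

*Lemma 3.4:* Let $p\ge2$, $n\ge1$, $d=n(T+1)$ and $\vartheta=d^{-1/p}$. On $\ell_p^d$ with $G=L=R=1$, every deterministic shuffling method has worst-case error at least $\vartheta/2$ under Assumption 3.1, and at least $\vartheta^2/(64(p-1)(T+1))$ under Assumption 3.2.

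*Proof:* Give each component its own $T+1$ coordinates, and put $\delta=\vartheta/(2(T+1))$. Number the queries to component $j$ by $k=0,\dots,T-1$, and count the output as query $T$ for every $j$.

At query $k$, made at $x$, choose an unused coordinate $i$ of component $j$ with the largest $|x_i|$. Choose a sign $\sigma$ with $\sigma x_i=|x_i|$, and set $h_{j,k}(u)=\sigma u_i-k\delta$. Define

$$f_j=\max\{-\vartheta,h_{j,0},\dots,h_{j,T}\}.$$

Within distance $\delta/2$ of query $k$, later pieces do not exceed $h_{j,k}$. The answers therefore depend only on pieces already chosen. The unit vector with entries $-\sigma\vartheta$ gives every $f_j$ its minimum $-\vartheta$, whereas $f_j(\hat x)\ge-T\delta\ge-\vartheta/2$. This proves the first claim.

For the second, put $\alpha=\delta/8$ and use the envelopes $\min_y\{f_j(y)+\|x-y\|^2/(2\alpha)\}$, which are $((p-1)/\alpha)$-smooth. The minimizing $y$ lies within $2\alpha=\delta/4$ of $x$, so the answers again depend only on pieces already chosen. The envelopes keep the minimizer and the minimum value, and they lower $f_j$ by at most $\alpha/2$. The gap is thus at least $\vartheta/4$. Running the construction with the envelopes multiplied by $\alpha/(p-1)$ gives the claim. ∎

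*Corollary 3.1:* For all $n\ge2$ and $T\ge1$, up to factors depending only on $p$,

$$\mathcal E_{\ell_p}(n,T)\asymp\frac1T+\frac1{(nT)^{1/\max\{p,2\}}}\qquad(1<p<\infty),$$

$$\mathcal E^{\rm sm}_{\ell_p}(n,T)\asymp\frac1{T^2}+\frac1{T(nT)^{2/p}}\qquad(2\le p<\infty).$$

*Proof:* Combine Theorems 3.1–3.3 with Lemma 3.4. For $p<2$, use Lemma 3.4 with exponent $2$. By Dvoretzky's theorem, $\ell_p$ contains a subspace $2$-isomorphic to each $\ell_2^d$, so that bound transfers with the loss of a factor $2$. ∎

*Remark 3.2:* On identical components, a full-gradient method makes one informative query per epoch. Lemma 3.4 with $n=1$ then limits deterministic methods of this kind to the rate $T^{-1-2/p}$ on smooth problems. Thus, for $p>2$ and $n\ge T^{p/2-1}$, shuffling is polynomially faster in the worst case, whatever the order. For smooth Euclidean problems, the setting of [1], Theorem 3.2 improves $\mathcal O(1/T)$ to $\mathcal O(1/T^2)$, but this only matches Nesterov's full-gradient method.

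## IV. Example

This section gives an analytical example; no numerical experiments are reported. Consider multinomial logistic regression,

$$f_j(x)=\ln\sum_c\exp\langle\phi_{j,c},x\rangle-\langle\phi_{j,c_j},x\rangle,\qquad x\in\mathbb R^d,$$

where $c_j$ is the observed label and $\|\phi_{j,c}\|_1\le1$. The second derivative of $f_j$ in direction $h$ is a variance of numbers bounded by $\|h\|_\infty$. Hence $f_j$ is $1$-smooth in $\ell_\infty^d$. Suppose that $d\ge8$ and that $f$ has a minimizer with $\|x_*\|_\infty\le R$.

Take $p=\ln d$ and $\psi(x)=\frac12\|x\|_2^2$, so that $q=2$ and $\kappa=\sqrt d$. Let

$$U(z,s)=p\Big(1-\frac1p\Big)^{p-1}\sum_{i=1}^d\big(|s_i|-(p-1)|z_i|\big)\big(|z_i|+|s_i|\big)^{p-1}.$$

Each term, with the leading factor, is Burkholder's explicit $(p,p-1)$-function on $\mathbb R$ [23]. Since $\|x\|_\infty\le\|x\|_p\le e\|x\|_\infty$, the sum is a $(p,e\ln d)$-Burkholder function on $\ell_\infty^d$.

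The ball $B$ is a cube, and $U$ and $\psi$ are separable. So (3) and (4) each split into $d$ scalar problems, whose solutions can be located by bisection. With these steps solved exactly, Theorem 3.2 gives, for any permutations,

$$\Delta(\hat x)\le\frac{720R^2}{T^2}\Big(e^2\ln^2d+\frac dn\Big).$$

The same bound holds for all convex components that are $1$-smooth in $\ell_\infty^d$. For $n\ge d$ it depends only polylogarithmically on the dimension. On this general class, deterministic full-gradient methods have worst-case error $\Omega(R^2/(T\ln T))$ for $7\le T<d$. This follows from Lemma 3.4 with $n=1$ and $p=\ln(T+1)$, as in [12].

## V. Conclusion

For convex Lipschitz finite sums in $\ell_p(X)$ with sufficiently many components, the best dimension-free guarantee that holds for every order is asymptotically $\beta_p(X)GR/(2T)$ when $X$ is UMD. Otherwise the rate $\mathcal O(1/T)$ is unattainable. A Burkholder function yields the method, and a nearly extremal martingale yields the hard instance. With variance reduction and large $n$, the same method attains $\mathcal O(1/T^2)$ for smooth components in every UMD norm.

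Two questions remain open. For a fixed cyclic order, our bounds place the constant between $\beta_p(X)/4$ and $\beta_p(X)/2$. For smooth components, the upper and lower bounds differ by a factor of the order of the smoothness constant $S$ of the norm.
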